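# Monte-Carlo Graph Search in Metric Spaces: What Similarity Adds to Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a generative model in a deterministic Markov Decision Process whose states carry a metric. Graph-based planners save samples when two trajectories reach the same state, but in continuous systems trajectories come close without meeting. We ask how much can be gained by merging states that are only similar, and answer instance by instance.

Call a set of states an *$\varepsilon$-skeleton* if paying the agent its distance to this set raises the optimal value by at most $\varepsilon$. When the dynamics expand distances more slowly than the discount shrinks rewards, the size of the smallest skeleton is the cost of certifying the optimal value, up to logarithmic factors. This holds in any metric space, and the cost is attained by a planner that chooses its merges by linear programming. In dimension $d$, the exponents of tree search and of discretisation add up: the regret is $\widetilde{\mathcal O}(n^{-\log(1/\gamma)/\log\kappa-1/d})$, where $\kappa$ is the near-optimal branching factor. We also find the minimax exponent for every Lipschitz constant of the dynamics, and extend the method to noisy rewards.

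**Keywords:** Online Planning, Graph Search, State Aggregation, Instance Optimality.

## 1. Introduction

An online planner queries a simulator a limited number $n$ of times and then recommends an action. For deterministic systems with discount $\gamma$, the `OPD` algorithm of Hren and Munos (2008) grows a look-ahead tree and has regret of order $n^{-\log(1/\gamma)/\log\kappa}$, where $\kappa$ is the branching factor of the near-optimal sequences. With noisy rewards, the exponent is capped at $1/2$ (Bubeck and Munos, 2010). Leurent and Maillard (2020) replaced the tree by a graph with one node per state. Their algorithm, `GBOP-D`, obeys the bound of `OPD` with a factor $\kappa_\infty\le\kappa$.

For `GBOP-D`, two states are similar only if they are equal. An arbitrarily small perturbation of the dynamics can remove every coincidence and turn the graph back into a tree. Merging *nearby* states is the obvious remedy, but it is lossy, and its errors propagate along trajectories. The merging radius should be small near the source and along good trajectories, and the planner does not know which trajectories are good. What is the best that such merging can achieve on a given problem, and can a planner find it?

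**Related work** The analyses of graph search by Leurent and Maillard (2020) and Tran et al. (2026) concern identical states. Nearby states have been merged or pruned by Ballesteros et al. (2013), Hostetler et al. (2014), Alla et al. (2019) and Deshpande and How (2026), and Buşoniu et al. (2016) guide `OPD` with learned value bounds. These works do not identify the best achievable cost on an instance.

Methods for metric spaces have guarantees in terms of covering numbers or zooming dimensions (Hsu et al., 2007; Yang et al., 2019; Cao and Krishnamurthy, 2020; Shah et al., 2022). Nearly matching instance-wise bounds are known for finite deterministic MDPs (Tirinzoni et al., 2022) and for certified Lipschitz optimisation in $\mathbb R^d$ (Bachoc et al., 2021; Zhao, 2026). We borrow from the latter the idea of perturbing an instance that has some slack in its Lipschitz constant.

The closest worst-case result is due to Belomestny (2026). He considers two actions, known rewards and non-expansive dynamics on $[0,1]^d$, and shows that the exponent of the cost of estimating one optimal value is of order $\min\{d,1/(1-\gamma)\}$. His result covers stochastic transitions and is uniform in $d$ and $\gamma$, but leaves a constant factor in the exponent. Two devices that we use appear there: rounding states only between blocks of actions, and writing actions into the digits of the state. That a look-ahead of depth $h$ damps approximation errors by $\gamma^h$ is classical (see Efroni et al., 2020).

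**Contributions** Section 3 introduces the planner `GEM`. In Section 4, we define the skeleton number of an MDP and show that it bounds the cost of `GEM` from above (Theorem 9) and that of every planner from below (Theorem 10), with no assumption on the dimension. We deduce that similarity adds $1/d$ to the exponent of `GBOP-D` (Theorem 11), and we determine the minimax exponent, which has three regimes (Theorem 12). Section 5 treats noisy rewards.

## 2. Background

We consider a Markov Decision Process (MDP) with state space $S$, initial state $s_0$, a set $A$ of $K\ge2$ actions, deterministic transitions $P(s,a)$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. Let $V_{\max}=1/(1-\gamma)$. A sequence $a\in A^\infty$ visits states $s_h(a)$, and we write
$$R(a)=\sum_{h\ge0}\gamma^h r(s_h(a),a_h),\qquad V^\star=\max_a R(a),\qquad \Delta(a)=V^\star-R(a).$$
Inequalities between functions of $a$ are meant for all $a\in A^\infty$.

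*Expanding* a state $s$ reveals $r(s,\cdot)$ and $P(s,\cdot)$, and the budget $n$ counts expansions. The *simple regret* $r_n$ is the least value of $\Delta$ among the sequences that begin with the recommended action.

**Assumption 1 (Similarity)** *The planner knows a metric $\rho\le1$ on $S$ and a constant $L>0$ such that every $r(\cdot,a)$ is $1$-Lipschitz and every $P(\cdot,a)$ is $L$-Lipschitz. Except in Theorem 12, $\theta\overset{def}{=}\gamma L<1$.*

The discrete metric with $L=1$ gives back the setting of `GBOP-D`. Our planner only expands states that it has already met, whereas our lower bounds allow any state to be expanded.

## 3. Planning by Expansion and Merging

### 3.1. Data structures

Redirecting an edge to a nearby node can double the distance between a true trajectory and its copy in the graph. To absorb this factor, we merge only once every $m$ steps, where $m$ is the least integer such that
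$$\vartheta\overset{def}{=}\theta^m\le(1-\theta)/160 .$$
For a word $u\in A^k$, let $P(s,u)$ and $R(s,u)$ be the state reached and the discounted return collected by playing $u$ from $s$. A *block expansion* of $s$ reveals them for all $u\in A^m$ and costs at most $K^m$ expansions. For $X\subset S$, let
$$F_k(X)=\{s_0\}\cup\{P(x,u):x\in X,\ u\in A^k\}.$$

**Definition 2 (Merged graph)** *Let $Y\ni s_0$ be finite, and let $\pi(s)$ be a point of $Y$ nearest to $s$. The merged graph $\mathcal G(Y)$ is the MDP with states $Y$, source $\pi(s_0)$, actions $u\in A^m$, transitions $\pi(P(y,u))$, rewards $R(y,u)$ and discount $\gamma^m$.*

Cut into blocks, a sequence $a$ visits nodes $y_0(a),y_1(a),\dots$ of $\mathcal G(Y)$ and collects a return $\hat R(a)$. We set $v=\max_a\hat R(a)$ and $\hat\Delta=v-\hat R$.

### 3.2. Choosing what to merge

We give each node $y$ a merging radius $b(y)$. The radii are acceptable at accuracy $\varepsilon$ if no path accumulates more error than its gap allows:
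$$\sum_{k\ge0}\gamma^{km}\,b(y_k(a))\le\hat\Delta(a)+\varepsilon\qquad\text{for all }a.\tag{1}$$
Among acceptable radii, we look for those that keep the fewest nodes. Let $w(z)$ be the fraction of $z$ that is kept, and $x(y,z)$ the fraction of $y$ that is merged into $z$. We solve the linear program
$$\begin{aligned}\min\ \sum_{z\in Y}w(z)\quad\text{s.t.}\quad&0\le x(y,z)\le w(z),\quad\sum_z x(y,z)=1,\quad b(y)=\sum_z x(y,z)\rho(y,z),\\&U(y)\ge R(y,u)+b(y)+\gamma^mU(\pi(P(y,u))),\quad U(\pi(s_0))\le v+\varepsilon,\end{aligned}\tag{2}$$
where the constraints range over $y,z\in Y$ and $u\in A^m$.

The second line has a solution $U$ exactly when (1) holds. In one direction, sum the constraints along a path. In the other, take the optimal value function for the rewards $R+b$. The program is feasible, since $x(y,y)=1$ gives $b=0$.

We round the solution by the filtering method developed for the $k$-median problem (Lin and Vitter, 1992; Charikar et al., 2002).

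**Definition 3 (Filter)** *$\mathrm{Filter}(Y,b)$ scans $Y$ by increasing $b$, and keeps $y$ if $\rho(y,x)>4b(y)$ for every point $x$ kept so far.*

Two properties are immediate.

- **(F1)** Each $y\in Y$ has a kept point $x$ with $\rho(y,x)\le4b(y)$ and $b(x)\le b(y)$.
- **(F2)** The closed balls $B(x,2b(x))$ around the kept points are pairwise disjoint.

> **Algorithm 1:** *Graph Expansion and Merging* (`GEM`).
>
> Set $X_0=\{s_0\}$, block-expand $s_0$, and let $\varepsilon_j=2^{-j}V_{\max}$.
>
> **for** each round $j=1,2,\dots$ **do**
> 1. Set $Y_j=F_m(X_{j-1})$ and block-expand its new states. ▷ Expansion
> 2. Compute the value $v_j$ and an optimal sequence $a^j$ of $\mathcal G(Y_j)$. ▷ Planning
> 3. Solve (2) with $\varepsilon=\varepsilon_j$, and set $X_j=\mathrm{Filter}(Y_j,b)$. ▷ Merging
>
> **return** $v_j$ and the first action of $a^j$, for the last completed round.

The alternation of growth and reduction is in the spirit of iterative compression (Reed et al., 2004).

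**Remark 4 (Complexity)** *Each round solves linear programs of size polynomial in the number of expansions. Our bounds contain a factor $K^{3m}$, which depends only on $K$ and $\theta$ but is very large when $\theta$ is close to one. We have not tried to optimise it.*

## 4. Analysis

### 4.1. Background on the regret of OPD and GBOP-D

For $a\in A^h$, let $V(a)$ be the best return of a sequence that begins with $a$. The near-optimal words of length $h$ form the set
$$T_h=\{a\in A^h:V^\star-V(a)\le\gamma^hV_{\max}\},$$
and $\kappa=\limsup_h|T_h|^{1/h}$.

After $i$ iterations, `GBOP-D` holds value bounds $\mathcal L_i\le\mathcal U_i$, which equal $0$ and $V_{\max}$ at unexpanded states. Define $T_h^i$ like $T_h$, with $V_{\max}$ replaced by $(\mathcal U_i-\mathcal L_i)(P(s_0,a))$. Then $\kappa_\infty=\lim_i\limsup_h|T^i_h|^{1/h}\le\kappa$. Theorem 16 of Leurent and Maillard (2020) reads
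$$r_n=\widetilde{\mathcal O}\big(n^{-\log(1/\gamma)/\log\kappa_\infty}\big),\tag{3}$$
where $\widetilde{\mathcal O}(n^{-p})$ means $\mathcal O(n^{-p'})$ for every $p'<p$. Neither $\kappa$ nor $\kappa_\infty$ depends on the metric.

### 4.2. A difficulty measure for similar states

For a finite nonempty $X\subset S$, let
$$D^k_X(a)=\sum_{i\ge0}\gamma^{ik}\rho(s_{ik}(a),X),\qquad D_X=D_X^1 .$$
Note that $D^k_X\le D_X$.

**Definition 5 (Skeleton number)** *The set $X$ is an $\varepsilon$-skeleton if $D_X\le\Delta+\varepsilon$. We denote by $N(\varepsilon)$ the smallest size of an $\varepsilon$-skeleton.*

Equivalently, adding the bonus $\rho(s,X)$ to the rewards raises $V^\star$ by at most $\varepsilon$. A skeleton must follow the best trajectories closely, while it may stay far from states that are reached late or at a loss. The function $N$ is non-increasing. It is finite because the states of a deep enough complete tree form a skeleton.

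The analysis rests on the observation that the dynamics sharpen any approximate skeleton.

**Lemma 6 (Refinement)** *For all $k\ge1$, $D^k_{F_k(X)}\le\theta^kD^k_X$. Consequently, if $D_X\le c(\Delta+\varepsilon)$, then $N(\varepsilon)\le C|X|$, where $C$ depends only on $K$, $\theta$ and $c$.*

Halving the radius of a cover usually costs a factor exponential in the dimension. Here the cost depends only on $K$ and $\theta$, which is why the metric space can be arbitrary.

### 4.3. Instance optimality

A sharp skeleton determines every quantity $\Delta(a)+\varepsilon$ up to a factor of two.

**Lemma 7 (Shadowing)** *If $D^m_Y\le17\vartheta(\Delta+\varepsilon)$, then $\mathcal G(Y)$ satisfies*
$$|v-V^\star|\le\varepsilon/4,\qquad\tfrac12(\Delta+\varepsilon)\le\hat\Delta+\varepsilon\le\tfrac32(\Delta+\varepsilon).$$

This is enough information to compete with the smallest skeleton, even though the planner may never have seen its points.

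**Lemma 8 (Merging)** *Under the same hypothesis, let $b$ solve (2) and let $X=\mathrm{Filter}(Y,b)$. Then $D^m_X\le8(\Delta+\varepsilon)$ and $|X|\le3K^mN(\varepsilon)$.*

**Theorem 9 (Cost of GEM)** *For every $J\ge1$, we have $|v_J-V^\star|\le\varepsilon_J/4$ and $\Delta(a^J)\le\varepsilon_J$. The number of expansions in the first $J$ rounds is at most*
$$4K^{3m}\sum_{j=0}^{J-1}N(\varepsilon_j).$$

Thus any accuracy $\varepsilon<V_{\max}$ costs at most $4K^{3m}\lceil\log_2(V_{\max}/\varepsilon)\rceil N(\varepsilon)$ expansions. The logarithm disappears when the sum is geometric, for instance when $N(\varepsilon)\asymp\varepsilon^{-p}$ with $p>0$.

On a fixed MDP, a planner may guess the best action for free, so an instance-wise lower bound has to be about certification. Call a planner *$\varepsilon$-accurate* if, on every MDP satisfying Assumption 1, it stops and returns $v$ with $|v-V^\star|\le\varepsilon/2$. A randomised planner must do so with probability at least $9/10$. An MDP has *slack* $\eta\in(0,1)$ if its rewards are at most $1-\eta$ and $(1-\eta)$-Lipschitz. Let $H_\varepsilon$ be the least $H\ge1$ with $\gamma^HV_{\max}\le\varepsilon$.

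**Theorem 10 (Lower bound on every instance)** *Consider an MDP with slack $\eta$, and an $\varepsilon$-accurate planner that makes $n$ expansions on it in expectation. If the planner is deterministic, then $N(\varepsilon)\le C(1+n)$. If it is randomised, then $N(\varepsilon)\le C(1+H_\varepsilon n)$. The constant $C$ depends only on $K$, $\theta$ and $\eta$.*

The competing planner may be designed for this very MDP. It may also know $P$, since the proof only perturbs rewards. Up to the factors above, `GEM` therefore loses nothing by having to discover the dynamics, the good trajectories and the right merging radii.

### 4.4. Regret guarantee

Let $n_h$ be the number of distinct states reached by the words of $T_0,\dots,T_{h-1}$.

**Theorem 11 (The exponents add)** *Suppose that $n_h\le C_1\lambda^h$ for all $h$, with $\lambda>1$, and let $\alpha=\log(1/\gamma)/\log\lambda$. Suppose that for some $d>0$ and every $\omega\in(0,1]$, the reachable states can be covered by at most $C_2\omega^{-d}$ balls of radius $\omega$. Then the last round $J$ that `GEM` completes within $n$ expansions satisfies*
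$$r_n\le\varepsilon_J=\mathcal O\big(n^{-\alpha-1/d}\big),$$
*with a constant that depends only on $K,\gamma,L,\lambda,d,C_1,C_2$. The first hypothesis holds for every $\lambda>\kappa_\infty$, so that*
$$r_n\le\varepsilon_J=\widetilde{\mathcal O}\big(n^{-\log(1/\gamma)/\log\kappa_\infty-1/d}\big).$$

This strictly improves (3) on every such MDP with $\kappa_\infty>1$, even if no two trajectories meet. The algorithm knows neither $\lambda$ nor $d$.

We next give the worst-case gain for all values of $L$, including $\gamma L\ge1$.

**Theorem 12 (Minimax regret)** *Let $S=[0,1]^d$ with the maximum norm and $s_0=0$. Let $\alpha=\log(1/\gamma)/\log K$ and*
$$\sigma=\begin{cases}\log(1/L)/\log K&\text{if }L\le K^{-1/d},\\[2pt]1/d&\text{if }K^{-1/d}\le L\le1/\gamma,\\[2pt]\log(1/\gamma)/(d\log L)&\text{if }L\ge1/\gamma.\end{cases}$$
*Over randomised planners with budget $n$, the minimax expected simple regret is $\Theta(n^{-\alpha-\sigma})$ if $\gamma L<1$, and $n^{-\alpha-\sigma+o(1)}$ otherwise.*

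In the first regime, the dynamics contract so fast that the reachable set sets the dimension. In the third, trajectories separate faster than rewards are discounted, and similarity loses part of its value.

### 4.5. Illustrative example

Let $S=[0,1]$, $A=\{0,1\}$, $P(s,a)=(s+a)/2$, $s_0=1/2$ and $\gamma=1/2$. The states at depth $h$ are the odd multiples of $2^{-h-1}$, so no two trajectories meet and `GBOP-D` coincides with `OPD`. With the constant reward $1/2$ it explores breadth-first, and its bounds on $V^\star$ differ by $\Theta(1/n)$. A uniform grid of $n$ states also guarantees an error of order $1/n$. For every $1$-Lipschitz reward, `GEM` certifies an error of order $1/n^2$.

## 5. Extension to Stochastic Rewards

Suppose now that each observed reward carries an independent $\mathcal N(0,1)$ noise, while transitions remain deterministic. We replace $L$ by $\max(L,1)$, which preserves $\theta<1$.

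**Marked skeletons.** Each point now carries a *mark* $\tau>0$, the precision to which its rewards are estimated. For a finite $X\subset S\times(0,\infty)$, define a distance and a price by
$$\rho(s,X)=\min_{(x,\tau)\in X}\big[\rho(s,x)+\tau\big],\qquad\|X\|=\sum_{(x,\tau)\in X}(1+\tau^{-2}).$$
The counterpart of the skeleton number is $W(\varepsilon)=\inf\{\|X\|:D_X\le\Delta+\varepsilon\}$.

**Changes to the algorithm.** Fix a confidence level $\delta\in(0,1)$ and start from $X_0=\{(s_0,1)\}$. Round $j$ becomes the following.

1. The set $Y_j$ consists of $(s_0,\vartheta\varepsilon_j)$ and of all $(P(x,u),L^m\tau)$ with $(x,\tau)\in X_{j-1}$ and $u\in A^m$. A node with mark $\tau$ receives $\lceil2V_{\max}\tau^{-2}\log(2^{j+1}K^m|Y_j|/\delta)\rceil$ fresh block expansions.
2. The merged graph uses the empirical means of the block returns, and $\pi(s)$ is a node attaining $\rho(s,Y_j)$.
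3. In (2), $z$ ranges over the pairs $(z',t)$, where $z'$ is a state of $Y_j$ and $t\in\{1,\frac12,\frac14,\dots,t_j\}$. Here $t_j$ is the largest power of $\frac12$ not exceeding $\vartheta\varepsilon_j/V_{\max}$. Such a pair is at distance $\rho(y,z')+t$ from $y$, and has weight $1+t^{-2}$ in the objective. Each state $y$ kept by the filter gets the mark $b(y)$.

**Theorem 13 (Noisy rewards)** *The following hold with constants $C$ that depend only on $K,\gamma,L$ and, in (ii), on $\eta$.*

*(i) With probability at least $1-\delta$, for every $J\ge1$, we have $|v_J-V^\star|\le\varepsilon_J/4$ and $\Delta(a^J)\le\varepsilon_J$, and the first $J$ rounds use at most $C(J+\log\frac1\delta)\sum_{j<J}W(\varepsilon_j)$ expansions.*

*(ii) If an $\varepsilon$-accurate randomised planner makes $n$ expansions in expectation on an MDP with slack $\eta$, then $W(\varepsilon)\le C(1+H_\varepsilon n)$.*

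*(iii) Under the hypotheses of Theorem 11 and with $\delta=1/n$, the expected simple regret is at most*
$$n^{-\min\left\{\frac12,\ \frac{1+\alpha d}{d+2}\right\}}\,\mathrm{polylog}(n).$$
*With $\lambda=K$, this exponent is minimax optimal on $[0,1]^d$ when $K^{-1/d}\le L<1/\gamma$.*

For $\alpha<1/2$, the exponent exceeds both the exponent $\alpha$ of tree search and the exponent $1/(d+2)$ that limits the uniform estimation of the value function (Shah et al., 2022).

## Conclusion

The value of merging similar states is measured by the skeleton number, and a planner can realise it without knowing the instance. In finite dimension, the gains of look-ahead and of discretisation multiply. Our results are theoretical, and the constants of `GEM` would have to be reduced for practical use. We leave open whether the logarithm is necessary when $N$ grows slowly, and what replaces the skeleton number when $\gamma L\ge1$ or when transitions are stochastic.

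# Supplementary Material

**Outline** Appendix A proves the results in the order in which they are stated. We write $s_h$ and $y_k$ for $s_h(a)$ and $y_k(a)$.

## Appendix A. Proofs

### A.1. Proof of Lemma 6

The first term of $D^k_{F_k(X)}(a)$ vanishes because $s_0\in F_k(X)$. Let $u$ be the word that $a$ plays between times $ik$ and $(i+1)k$, and let $x\in X$ be nearest to $s_{ik}$. Then
$$\rho(s_{(i+1)k},F_k(X))\le\rho(P(s_{ik},u),P(x,u))\le L^k\rho(s_{ik},X).$$
Multiplying by $\gamma^{(i+1)k}$ and summing over $i$ proves the first claim.

For the second, apply $F_1$ a number $i$ of times such that $c\theta^i\le1$. The result is an $\varepsilon$-skeleton with at most $(K+1)^i|X|$ points. ∎

### A.2. Proof of Lemma 7

Fix $a$, with blocks $u_0,u_1,\dots$. Let $e_k=\rho(s_{km},y_k)$ and $E(a)=\sum_k\gamma^{km}e_k<\infty$. We have $e_0=\rho(s_0,Y)$. The point $p=P(y_k,u_k)$ is within $L^me_k$ of $s_{(k+1)m}$, and $y_{k+1}=\pi(p)$. Hence
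$$e_{k+1}\le L^me_k+\rho(p,Y)\le2L^me_k+\rho(s_{(k+1)m},Y).$$
Summing with the discounts gives $E\le2\vartheta E+D^m_Y$, and therefore
$$E\le2D_Y^m\le34\vartheta(\Delta+\varepsilon).\tag{4}$$

Each function $R(\cdot,u)$ is Lipschitz with constant $\sum_{i<m}\theta^i\le1/(1-\theta)$. By the choice of $m$,
$$|\hat R-R|\le E/(1-\theta)\le(\Delta+\varepsilon)/4 .$$
It follows that $\hat R\le V^\star-\Delta+(\Delta+\varepsilon)/4\le V^\star+\varepsilon/4$. On an optimal sequence, $\hat R\ge V^\star-\varepsilon/4$. So $|v-V^\star|\le\varepsilon/4$, and
$$|\hat\Delta-\Delta|\le\varepsilon/4+(\Delta+\varepsilon)/4\le(\Delta+\varepsilon)/2 .$$
∎

### A.3. Proof of Lemma 8

*Accuracy.* By (F1), $\rho(s_{km},X)\le e_k+4b(y_k)$. Using (1), (4) and Lemma 7,
$$D^m_X\le E+4(\hat\Delta+\varepsilon)\le(\tfrac14+6)(\Delta+\varepsilon).$$

*Rounding.* By Markov's inequality, the probability vector $x(y,\cdot)$ puts mass at least $1/2$ on $B(y,2b(y))$. So does $w$, since $w\ge x(y,\cdot)$. By (F2), $|X|\le2\sum_zw(z)$.

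*Value of the program.* Let $Z^\star$ be a smallest $\varepsilon$-skeleton and $Z=F_m(Z^\star)$. Lemma 6 gives $D^m_Z\le\vartheta(\Delta+\varepsilon)$. Let $w'$ be the indicator of $\pi(Z)$. Merge each $y\in Y$ entirely into $\pi(z)$, where $z\in Z$ is nearest to $y$. Since $y\in Y$, we have $\rho(z,\pi(z))\le\rho(z,y)$, so the resulting radii satisfy $b'(y)\le2\rho(y,Z)$. Therefore
$$\sum_k\gamma^{km}b'(y_k)\le2(E+D^m_Z)\le70\vartheta(\Delta+\varepsilon)\le140\vartheta(\hat\Delta+\varepsilon)\le\hat\Delta+\varepsilon .$$
These radii satisfy (1), so the value of (2) is at most $|Z|$. We conclude that $|X|\le2(K^mN(\varepsilon)+1)\le3K^mN(\varepsilon)$. ∎

### A.4. Proof of Theorem 9

We show by induction that $D^m_{X_j}\le8(\Delta+\varepsilon_j)$ and $|X_j|\le3K^mN(\varepsilon_j)$. This holds for $j=0$, because $D^m_{X_0}\le V_{\max}=\varepsilon_0$. If it holds for $j-1$, Lemma 6 gives
$$D^m_{Y_j}\le8\vartheta(\Delta+2\varepsilon_j)\le16\vartheta(\Delta+\varepsilon_j).$$
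Lemma 8 then completes the induction.

Lemma 7 also applies to $Y_j$ and bounds $|v_j-V^\star|$. As $\hat\Delta(a^j)=0$, it yields $(\Delta(a^j)+\varepsilon_j)/2\le\varepsilon_j$, that is, $\Delta(a^j)\le\varepsilon_j$.

Finally, $|Y_j|\le K^m|X_{j-1}|+1\le4K^{2m}N(\varepsilon_{j-1})$. Round $j$ costs at most $K^m|Y_j|$ expansions, where the initial block expansion of $s_0$ is counted in round 1. ∎

### A.5. Proof of Theorem 10

*Deterministic planners.* Let $X$ consist of $s_0$ and the expanded states. The rewards $r+\eta\rho(\cdot,X)$ satisfy Assumption 1 and agree with $r$ on $X$. The planner thus returns the same $v$ on both MDPs, and their optimal values differ by at most $\varepsilon$. This means $R+\eta D_X\le V^\star+\varepsilon$, that is, $D_X\le(\Delta+\varepsilon)/\eta$. Lemma 6 concludes.

*Randomised planners.* Assume $n<\infty$ and write $H=H_\varepsilon$. Let $\mu(B)$ be the expected number of expansions in $B$, and let $B^\circ$ denote an open ball. Define
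$$b(s)=\max\{t\in[0,1]:2H\,\mu(B^\circ(s,t))\le1\}.\tag{5}$$
The maximum exists because $t\mapsto\mu(B^\circ(s,t))$ is left-continuous.

Fix $a$, and consider the rewards $r+\eta g$, where
$$g(s)=\max_{h<H}\big(b(s_h)-\rho(s,s_h)\big)_+ .$$
They satisfy Assumption 1. With the same internal randomness, the runs on the two MDPs coincide until a state with $g>0$ is expanded. By (5) and a union bound, this happens with probability at most $1/2$. The two outputs are therefore within $1/2$ in total variation.

On the original MDP, the output is then within $\varepsilon/2$ of the original value with probability at least $0.9$, and within $\varepsilon/2$ of the perturbed value with probability at least $0.4$. These events intersect, so the two values differ by at most $\varepsilon$. Since $g(s_h)\ge b(s_h)$ for $h<H$,
$$\eta\sum_{h<H}\gamma^hb(s_h)\le\Delta(a)+\varepsilon .\tag{6}$$

Let $X=\mathrm{Filter}(Y,b)$, where $Y$ is the finite set of states reachable in fewer than $H$ steps. By (F1) and (6),
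$$D_X\le\frac4\eta(\Delta+\varepsilon)+\gamma^HV_{\max}\le\frac5\eta(\Delta+\varepsilon).$$
Every kept point $x$ other than the first has $b(x)<1/4$, because $\rho\le1$. Letting $t\downarrow b(x)$ in (5) gives $\mu(B(x,b(x)))\ge1/(2H)$. By (F2), $|X|\le1+2Hn$, and Lemma 6 concludes. ∎

### A.6. Proof of Theorem 11

Fix $h$ and $\omega$. Let $X$ consist of the $n_h$ states reached by $T_0,\dots,T_{h-1}$ and of the centres of a cover of radius $\omega$. Consider a sequence $a$.

- If $s_i\in X$ for all $i<h$, then $D_X(a)\le\gamma^h\omega V_{\max}$.
- Otherwise, let $i<h$ be the first index with $s_i\notin X$. The prefix of $a$ of length $i$ is not in $T_i$, so $\Delta(a)>\gamma^iV_{\max}\ge D_X(a)$.

Hence $N(\gamma^h\omega V_{\max})\le C_1\lambda^h+C_2\omega^{-d}$. Taking $\omega=\lambda^{-h/d}$ gives
$$N\big(\lambda^{-h(\alpha+1/d)}V_{\max}\big)\le(C_1+C_2)\lambda^h .$$
By monotonicity, $N(\varepsilon)=\mathcal O(\varepsilon^{-1/(\alpha+1/d)})$ for $\varepsilon\le V_{\max}$. The sum in Theorem 9 is thus bounded by a geometric series. Since round $J+1$ is not completed, $n=\mathcal O(\varepsilon_J^{-1/(\alpha+1/d)})$, which is the first claim.

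Now let $\lambda>\kappa_\infty$, and choose $i$ such that $\limsup_h|T_h^i|^{1/h}<\lambda$. A word of $T_k$ either ends in one of the at most $i$ states expanded by `GBOP-D`, or belongs to $T^i_k$. So $n_h\le i+\sum_{k<h}|T^i_k|=\mathcal O(\lambda^h)$. ∎

### A.7. Proof of Theorem 12

**Upper bounds.** We always have $n_h\le K^h$, and the cube is covered by $\mathcal O(\omega^{-d})$ balls of radius $\omega$. For $\gamma L<1$, Theorem 11 gives the exponent $\alpha+1/d$, uniformly over the class.

If $L<1$, a state at depth larger than $k$ is within $L^k$ of the state reached from $s_0$ by the same last $k$ actions. The at most $2K^k$ states of depth at most $k$ thus cover the reachable set at radius $L^k$. Theorem 11 then applies with dimension $\log K/\log(1/L)$.

If $\gamma L\ge1$, take any $0<\beta<\log(1/\gamma)/\log L$, and run `GEM` with the metric $\rho^\beta$. In this metric the rewards are $1$-Lipschitz, the transitions are $L^\beta$-Lipschitz with $\gamma L^\beta<1$, and the cube has dimension $d/\beta$. The exponent is $\alpha+\beta/d$.

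**A separated family of states.** Let $A=\{0,\dots,K-1\}$, $\ell=\min(L,K^{-1/d})$ and $c=(1-\ell)/K$. The maps
$$f_a(x)=(\ell x_2,\dots,\ell x_d,\ \ell x_1+ca)$$
are $\ell$-Lipschitz and send the cube into itself. Let $p(u)$ be the point reached from $0$ by the word $u$. A letter $a$ played $i$ steps before the last one contributes $c\ell^ia$ to coordinate $d-(i\bmod d)$.

Take two distinct words of length $h$, and a coordinate that receives a letter on which they differ. With $q=\ell^d$, the difference in this coordinate is $c\ell^{i_0}\sum_{k=0}^{k_1}q^k\xi_k$. Here $i_0+k_1d<h$, and the $\xi_k$ are integers, not all zero, with $|\xi_k|\le K-1\le1/q-1$. If $\xi_{k_0}$ is the first nonzero one, then
$$\Big|\sum_kq^k\xi_k\Big|\ge q^{k_0}-(1/q-1)\sum_{k_0<k\le k_1}q^k=q^{k_1}.$$
So the points $p(u)$, $u\in A^h$, are at mutual distance at least $c\ell^h$. The open balls of radius $\omega=c\ell^h/2$ around them are disjoint.

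**Lower bound for $\gamma L\le1$.** Use the transitions $f_a$, and let $\zeta=(1-\gamma)\gamma^h\omega/2$. Under the rewards $r_0(s,a)=\zeta\mathbf 1\{a=0\}$, every action other than $0$ has regret $\zeta$.

For each of the $K^h-1$ points $z=p(u)\ne0$, let
$$r_z(s,a)=\max\{r_0(s,a),\ \omega-\|s-z\|\}.$$
Under $r_z$ we have $V^\star\ge\gamma^h\omega$. At $s_0$, action $0$ earns $\zeta$ and stays at $s_0$, so its regret is $(1-\gamma)V^\star-\zeta\ge\zeta$.

Let $h$ be least with $K^h-1\ge2n$. Under $r_0$, some ball $B^\circ(z,\omega)$ receives an expansion with probability at most $1/2$. The recommendations under $r_0$ and $r_z$ are then within $1/2$ in total variation, so one of the two expected regrets is at least $\zeta/4$. Finally, $\zeta\asymp(\gamma\ell)^h\asymp n^{-\alpha-\sigma}$.

**Lower bound for $\gamma L>1$.** We hide a small push in the dynamics and let an unstable fixed point amplify it. Fix $L'\in(1,L)$, and $\nu\in(0,1/2]$ such that $(L'+\nu)/(1-\nu)\le L-\nu$. Let $h$ be least with $K^h\ge4n$, let $\chi=1/(2h+2)$, and let $e$ be the first basis vector. Define the $L'$-Lipschitz function
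$$\phi(t)=\begin{cases}\min\{t+\chi,\frac12\}&\text{if }t\le\frac12,\\\min\{\frac12+L'(t-\frac12),1\}&\text{if }t\ge\frac12.\end{cases}$$
For words of length $|u|\le h$, let $z_u=|u|\chi e+\nu\chi\,p(u)$. Set

- $P(z_u,a)=z_{ua}$ if $|u|<h$,
- $P(z_u,a)=e/2$ if $|u|=h$,
- $P(te,a)=\phi(t)e$ for $t\in[\frac12,1]$.

This map contracts pairs $z_u,z_{u'}$ with $|u|=|u'|$, and is $L'$-Lipschitz on the segment. Any other pair has the form $te+\xi$, $t'e+\xi'$, with $|t-t'|\ge\chi$ and $\xi,\xi'\in[0,\nu\chi]^d$. Its images have the same form with $\phi(t),\phi(t')$ in place of $t,t'$. The two points are at distance at least $(1-\nu)|t-t'|$, and their images at distance at most $(L'+\nu)|t-t'|$.

So $P(\cdot,a)$ is $(L-\nu)$-Lipschitz where it is defined. A real Lipschitz function on a subset of a metric space extends with the same constant (McShane, 1934). We extend each coordinate to the cube and clip it to $[0,1]$. The reward is $r(x,a)=(x_1-\frac12)_+$.

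Let $\omega'=\nu\chi\omega$. For $u\in A^h$, obtain $P_u$ by adding $\nu(\omega'-\|x-z_u\|)_+\,e$ to $P(x,a)$ and clipping. These transitions are $L$-Lipschitz. The balls $B^\circ(z_u,\omega')$ are disjoint, and contain none of the other points listed above.

Under $P_u$, a sequence that does not begin with $u$ has return $0$. A sequence that begins with $u$ reaches $(\frac12+\nu\omega')e$ at time $h+1$, and is at $e$ after $k=\lceil\log(1/(\nu\omega'))/\log L'\rceil$ more steps. Every action other than the first letter of $u$ thus has regret at least $\gamma^{h+1+k}/2$.

Draw $u$ uniformly. The run on $P$ expands a point of $B^\circ(z_u,\omega')$ with probability at most $1/4$, and recommends the first letter of $u$ with probability $1/K\le1/2$. The run on $P_u$ therefore errs with probability at least $1/4$. Since $\omega'\asymp n^{-1/d}/\log n$, the minimax regret is
$$\Omega\Big(n^{-\alpha}\big(n^{-1/d}/\log n\big)^{\log(1/\gamma)/\log L'}\Big).$$
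Letting $L'\uparrow L$ completes the proof. ∎

### A.8. Proof of Theorem 13

**Refinement with marks.** Let $F_k(X)$ give a mark $\tau_0$ to $s_0$, and the mark $L^k\tau$ to each successor of $(x,\tau)$. The computation of A.1 and $L\ge1$ give
$$D^k_{F_k(X)}\le\tau_0+\theta^kD^k_X,\qquad\|F_k(X)\|\le K^k\|X\|+1+\tau_0^{-2}.\tag{7}$$

Suppose that $D_X\le c(\Delta+\varepsilon)$. An optimal sequence shows that $\rho(s_0,X)\le c\varepsilon$, so $\|X\|\ge1+(c\varepsilon)^{-2}$. In particular, $W(\varepsilon)\ge1+\varepsilon^{-2}$. Now apply (7) with $k=1$ and $\tau_0=(1-\theta)\varepsilon/2$, a number $i$ of times such that $c\theta^i\le1/2$. The resulting set has $D\le\varepsilon/2+(\Delta+\varepsilon)/2\le\Delta+\varepsilon$. Hence
$$D_X\le c(\Delta+\varepsilon)\implies W(\varepsilon)\le C(K,\theta,c)\,\|X\|.\tag{8}$$

**(i)** Given the previous rounds, the mean of $i$ observations of a block return is Gaussian with variance at most $V_{\max}/i$. By a union bound over nodes and blocks, every estimate of round $j$ is within the mark of its node with probability at least $1-2^{-j}\delta$. We work on the event that this holds for all $j$.

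We prove by induction that $D^m_{X_j}\le8(\Delta+\varepsilon_j)$ and $\|X_j\|\le CW(\varepsilon_j)$. The case $j=0$ follows from $\rho(\cdot,X_0)\le2$. For the induction step, write $\varepsilon=\varepsilon_j$. By (7),
$$D^m_{Y_j}\le\vartheta\varepsilon+8\vartheta(\Delta+2\varepsilon)\le17\vartheta(\Delta+\varepsilon).$$

*Shadowing.* Redefine $e_k$ as $\rho(s_{km},y_k)$ plus the mark of $y_k$. The recursion of A.2 is unchanged, and the error on the $k$-th block return is still at most $e_k/(1-\theta)$. So (4) and the conclusions of Lemma 7 hold. The claims on $v_j$ and $a^j$ follow as in A.4.

*Accuracy.* With the new marks, (F1) gives $\rho(y,X_j)\le5b(y)$. Hence $D^m_{X_j}\le(\frac14+\frac{15}2)(\Delta+\varepsilon)\le8(\Delta+\varepsilon)$.

*Rounding.* At least half of the mass of $x(y,\cdot)$ lies on pairs $(z',t)$ with $\rho(y,z')+t\le2b(y)$. Each such pair has weight at least $(1+b(y)^{-2})/4$. By (F2), $\|X_j\|$ is at most $8$ times the value of the program.

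*Value of the program.* Take a marked $\varepsilon$-skeleton $Z^\star$ of price at most $2W(\varepsilon)$, and let $Z=F_m(Z^\star)$ with $\tau_0=\vartheta\varepsilon$. By (7), $D^m_Z\le2\vartheta(\Delta+\varepsilon)$ and $\|Z\|\le CW(\varepsilon)$.

Move each $(z,\tau)\in Z$ to the nearest state of $Y_j$, ignoring marks. Replace $\tau$ by the least allowed $t\ge\min(\tau,1)$, so that $t\le2\tau+t_j$. This at most doubles the price. As in A.3, we obtain radii $b'(y)\le2\rho(y,Z)+t_j$, and
$$\sum_k\gamma^{km}b'(y_k)\le2(E+D^m_Z)+\vartheta\varepsilon\le73\vartheta(\Delta+\varepsilon)\le146\vartheta(\hat\Delta+\varepsilon).$$
These radii satisfy (1), so $\|X_j\|\le16\|Z\|$. This completes the induction.

*Cost.* By (7), $\|Y_j\|\le CW(\varepsilon_{j-1})$. Moreover $|Y_j|\le(K^m+1)^j$, so round $j$ costs at most $C(j+\log\frac1\delta)\|Y_j\|$ expansions.

**(ii)** Follow A.5, with (5) replaced by
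$$b(s)=\max\{t\in[0,1]:KHt^2\mu(B^\circ(s,t))\le1\}>0 .$$
By the chain rule, the relative entropy between the runs under $r$ and $r+\eta g$ is
$$\frac{K\eta^2}2\int g^2\,d\mu\le\frac K2\sum_{h<H}b(s_h)^2\mu\big(B^\circ(s_h,b(s_h))\big)\le\frac12 .$$
Pinsker's inequality bounds their total variation by $1/2$, so (6) holds.

Filter as in A.5, and give each kept point $x$ the mark $b(x)$. Then $D_X\le\frac5\eta(\Delta+\varepsilon)+2\varepsilon$. At most one kept point has $b(x)>1/2$, and its price is at most $5$. For the others, the maximality of $b(x)$ gives
$$1+b(x)^{-2}\le2b(x)^{-2}\le8KH\mu(B(x,2b(x))).$$
By (F2), $\|X\|\le5+8KHn$, and (8) concludes.

**(iii)** Let $\varepsilon\le1$, $H=H_\varepsilon$ and $\tau_h=\min\{1,\varepsilon/(H\gamma^h)\}$. For each $h<H$, take either the states reached by $T_h$ or the centres of a cover of radius $\tau_h$, whichever are fewer, and mark them with $\tau_h$. Let $X$ be the union of these levels.

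Given $a$, let $i$ be the first index such that $i=H$ or the prefix of length $i$ is not in $T_i$. The terms $h<i$ of $D_X(a)$ sum to at most $2\varepsilon$. The remaining terms sum to at most $2\gamma^iV_{\max}\le2(\Delta(a)+\varepsilon)$. By (8), $W(\varepsilon)\le C\|X\|$.

A level with $\tau_h=1$ has price $\mathcal O(1)$. For the other levels, $\lambda^h=(H\tau_h/\varepsilon)^{1/\alpha}$, and the price is
$$\mathcal O\Big(\tau^{-2}\min\{(H\tau/\varepsilon)^{1/\alpha},\tau^{-d}\}\Big),\qquad\tau=\tau_h\in[\varepsilon/H,1].$$
If $\alpha\ge1/2$, this is $\mathcal O((H/\varepsilon)^2)$. Otherwise it is largest at $\tau=(\varepsilon/H)^{1/(1+\alpha d)}$, where the two terms of the minimum agree. Hence
$$W(\varepsilon)=\mathcal O\Big(H\,(H/\varepsilon)^{\max\{2,\ (d+2)/(1+\alpha d)\}}\Big).$$
Together with (i), this gives the upper bound, since the failure event contributes at most $V_{\max}/n$.

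For the lower bound, use the rewards $r_0$ and $r_z$ of A.7, with $\ell=K^{-1/d}$. Under $r_0$, some ball $B^\circ(z,\omega)$ receives at most $n/(K^h-1)$ expansions in expectation. The relative entropy between the two runs is then at most $K\omega^2n/(2(K^h-1))$. Take the least $h$ that makes this at most $1/2$, so that $K^{h(1+2/d)}\asymp n$. As in A.7, one of the two expected regrets is at least
$$\zeta/4\asymp K^{-h(\alpha+1/d)}\asymp n^{-(1+\alpha d)/(d+2)}.$$

Finally, take rewards that do not depend on the state, equal to $1/2$ except for one of two actions, whose reward is $1/2+1/(2\sqrt n)$. The two cases have relative entropy at most $1/4$, which gives the lower bound $\Omega(n^{-1/2})$. ∎
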